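\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb, fullpage, indentfirst, cite}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\xh}{\hat{x}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{\Large\bf Uniform Gossip Minimizes Sums of Similar Convex Functions\\ in Fixed Dimension at the Speed of Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\em Pairwise Equalizing} (PE), introduced by Lu, Tang, Regier, and Bow, is a stepsize-free gossip algorithm that extends pairwise averaging to the minimization of a sum of $N$ convex functions. This paper asks whether it also inherits the speed of averaging. We assume that the local functions are Legendre functions of $d$ variables, have minimizers, and have curvatures that agree everywhere within a factor $\kappa$. No strong convexity, Lipschitz gradient, or known reference function is needed. Our main result is that, for fixed $d$ and $\kappa$ and uniformly random gossiping pairs, PE reaches relative accuracy $\epsilon$ in $O(N\log(N/\epsilon))$ iterations, uniformly over the functions. This is the order that pairwise averaging needs, and it is tight. Both restrictions matter for every $\kappa>1$. In high dimension, halving the error can take $N^{2\kappa/(\kappa+1)}/32$ iterations. On any connected graph of diameter $D$, it can take $\kappa^{\lfloor(D-1)/2\rfloor}/4$ iterations already for $d=2$, whatever the gossip order, although for $d=1$ the rate of randomized PE is within a factor $O(\kappa)$ of that of averaging on every graph. We also give a parameter-free algorithm, {\em Pairwise Tilting}, that achieves the $O(N\log(N/\epsilon))$ bound in the same setting without any node transmitting its function.
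\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose each of $N$ nodes holds a convex function $f_i$ of $d$ variables, and the nodes must agree on
\begin{align}
x^*\in\argmin_x\sum_{i=1}^Nf_i(x)\label{eq:problem}
\end{align}
by communicating in pairs. If $f_i(x)=\frac12\|x-y_i\|^2$, this is the averaging problem, which is solved by letting the two nodes of each pair adopt the mean of their values \cite{Tsitsiklis84, Boyd06}. With uniformly random pairs, reducing the $\ell_1$ error by a factor $\epsilon$ takes on the order of $N\log(N/\epsilon)$ iterations in the worst case \cite{Boyd06, Chatterjee22}.

Lu, Tang, Regier, and Bow \cite{Lu11} extended this rule to problem \eqref{eq:problem}. In their {\em Pairwise Equalizing} (PE), two nodes move to the common point that preserves the sum of their gradients. They proved that PE converges for strictly convex, differentiable functions of one variable, and gave a variant, Pairwise Bisectioning, in which the functions stay private. They did not give a rate. PE is a method of Bregman projections \cite{Bregman67}, whose asymptotic theory in higher dimensions is developed in \cite{Bauschke97}.

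Many rates have since been proved for related algorithms. Those we know of carry at least one of the following limitations:
\begin{enumerate}
\renewcommand{\theenumi}{L\arabic{enumi}}\itemsep-\parsep
\item {\em Conditioning}: Geometric rates for zero-gradient-sum flows and dual gossip methods \cite{LuTang12, Necoara17, Hendrikx19} depend on strong convexity and smoothness constants. Without smoothness, the rates in \cite{Wu19} are sublinear. Decentralized methods that exploit similarity \cite{Tian22, Takezawa25} compare Hessian differences, in a fixed norm, with a strong convexity modulus. Yet if the $f_i$'s differ only by linear terms, PE is exact averaging in gradient coordinates, however badly conditioned they are.
\item {\em A coordinator}: Under relative smoothness and relative strong convexity \cite{Bauschke17, LuFreund18}, rates depend only on ratios of curvatures. The distributed methods that use a local function as the reference \cite{Shamir14, Hendrikx20} rely on exact network-wide aggregation in every round.
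\item {\em A known, regular reference function}: Decentralized mirror methods require all nodes to share a kernel. Even the broad recent analysis in \cite{Qiu26}, which gives sublinear rates for nonconvex problems, imposes a uniform continuity condition on its Hessian.
\end{enumerate}

PE has no coordinator, kernel, or parameter. It is therefore natural to ask whether its speed depends only on how much the $f_i$'s differ from one another, and whether it then matches that of averaging. We answer both questions for Legendre functions with minimizers whose curvatures agree within a factor $\kappa$, meaning that $\kappa f_i-f_j$ is convex for all $i,j$. The answer to the first is yes: in any dimension, PE contracts by a factor depending only on $\kappa$ and $N$ each time some node has heard from all the others (Theorem~\ref{thm:order}). The answer to the second depends on the dimension and the network. With uniformly random pairs and fixed $d$ and $\kappa$, PE needs $O(N\log(N/\epsilon))$ iterations (Theorem~\ref{thm:main}). This is our main result. For every $\kappa>1$, it fails by a power of $N$ in high dimension, and on a general graph PE can be exponentially slow in the diameter as soon as $d=2$ (Theorem~\ref{thm:lower}). No such slowdown occurs in the scalar case of \cite{Lu11} (Theorem~\ref{thm:scalar}). Finally, a new algorithm, {\em Pairwise Tilting} (PT), satisfies the bounds of Theorems~\ref{thm:order} and~\ref{thm:main}, with different constants, and keeps the functions private (Theorem~\ref{thm:PT}).

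The proofs start from the Lyapunov function of \cite{Lu11}, with $x^*$ replaced by an arbitrary point $z$. For each $z$, its $N$ terms behave like masses that a gossip pools and splits again in a bounded ratio. We compare these masses with the heat conduction model of Kipnis, Marchioro, and Presutti \cite{KMP82} to show that they spread over the network. Convexity makes the spreading hold for all $z$ at once. The sampling form of Helly's theorem \cite{Clarkson95, Gartner01} then shows that a number of nodes independent of $N$ is enough to reveal a disagreement, which forces dissipation. The lower bounds adapt the idea of a ratchet \cite{Reimann02}: one coordinate biases the splitting in the others.

\section{Problem Formulation}\label{sec:form}

Let $\cV=\{1,\ldots,N\}$, with $N\ge2$, be the set of nodes. At each iteration $k\ge1$, one pair $u(k)\subset\cV$ gossips and the other nodes do nothing. We speak of {\em uniform gossip} if the $u(k)$'s are independent and uniformly distributed over all $\binom N2$ pairs. Node $i$ holds a function $f_i:\cX\to\R$, where $\cX\subset\R^d$ is nonempty, open, and convex.

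\begin{assumption}\label{asm:legendre}
Each $f_i$ is strictly convex and differentiable, attains its minimum at some $x_i^*\in\cX$, and satisfies $\|\nabla f_i(x)\|\to\infty$ as $x$ approaches any boundary point of $\cX$.
\end{assumption}

\begin{assumption}\label{asm:similar}
For some $\kappa\ge1$, the function $\kappa f_i-f_j$ is convex for all $i,j\in\cV$.
\end{assumption}

Assumption~\ref{asm:legendre} says that the $f_i$'s are Legendre functions with minimizers. Its last clause is vacuous if $\cX=\R^d$. For twice differentiable functions, Assumption~\ref{asm:similar} reads $\nabla^2f_j(x)\preceq\kappa\nabla^2f_i(x)$. It holds with $\kappa=L/\mu$ for $\mu$-strongly convex, $L$-smooth functions. It is preserved by affine changes of variables, and by adding to all the $f_i$'s the same convex function, such as a barrier or a steep penalty. It also holds if the $f_i$'s are, up to linear terms, combinations of the same convex losses with weights in $[1,\kappa]$. The nodes do not need to know $\kappa$.

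Define the Bregman divergences
\[
D_i(z,x)=f_i(z)-f_i(x)-\langle\nabla f_i(x),z-x\rangle,
\]
which are positive unless $z=x$. Assumption~\ref{asm:similar} gives
\begin{align}
D_j(z,x)\le\kappa D_i(z,x),\quad\forall i,j\in\cV,\;\forall z,x\in\cX.\label{eq:compare}
\end{align}
The next lemma shows that the minimizers used below exist.

\begin{lemma}\label{lem:exist}
Let Assumption~\ref{asm:legendre} hold, and let $g$ be the sum of one or more of the $f_i$'s and an affine function. If $g-cD_i(\cdot,x)$ is bounded below for some $c>0$, $i\in\cV$, and $x\in\cX$, then $g$ has bounded sublevel sets and a unique minimizer in $\cX$.
\end{lemma}

\begin{proof}
The convex function $D_i(\cdot,x)$ vanishes at $x$ and has a positive minimum on a small sphere about $x$, so it grows at least linearly. Hence $g$ has bounded sublevel sets, and its closure attains a minimum. The closures of the $f_i$'s have no subgradients at boundary points of $\cX$ \cite[Theorem~26.1]{Rockafellar70}, so neither does the closure of $g$ \cite[Theorems~9.3 and~23.8]{Rockafellar70}. Thus the minimizer lies in $\cX$. It is unique by strict convexity.
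\end{proof}

\begin{proposition}\label{pro:exist}
Under Assumption~\ref{asm:legendre}, $F=\sum_{i\in\cV}f_i$ has bounded sublevel sets and a unique minimizer $x^*\in\cX$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:exist}, noting that $F-D_1(\cdot,x_1^*)\ge\sum_if_i(x_i^*)$.
\end{proof}

We write $\varphi(z)=F(z)-F(x^*)$. Our goal is to bound the time needed to find $x^*$ in terms of $N$, $d$, $\kappa$, and the gossiping pattern alone.

\section{Pairwise Equalizing}\label{sec:PE}

Let $\xh_i(k)$ be the estimate of node $i$ after iteration $k$. The algorithm of \cite{Lu11}, written in $d$ dimensions, is as follows.

\begin{algorithm}[Pairwise Equalizing]\label{alg:PE}\ \\
{\em Initialization}: Each node $i$ sets $\xh_i\leftarrow x_i^*$.\\
{\em Operation}: When nodes $i$ and $j$ gossip, both adopt the point $x\in\cX$ that satisfies
\[
\nabla f_i(x)+\nabla f_j(x)=\nabla f_i(\xh_i)+\nabla f_j(\xh_j).
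\]
\end{algorithm}

This point is the minimizer of $D_i(\cdot,\xh_i)+D_j(\cdot,\xh_j)$, so it exists and is unique by Lemma~\ref{lem:exist}. By construction, PE satisfies the {\em conservation condition}
\begin{align}
\sum_{i\in\cV}\nabla f_i(\xh_i(k))=0,\quad\forall k\ge0.\label{eq:conserve}
\end{align}
Define the {\em mass} of node $i$ at a point $z\in\cX$, and the error $V$, by
\[
e_i(z,k)=D_i(z,\xh_i(k)),\qquad V(k)=\sum_{i\in\cV}e_i(x^*,k).
\]
Thus $V$ is the Lyapunov function of \cite{Lu11}, and $V(0)=F(x^*)-\sum_if_i(x_i^*)$. Each $e_i(\cdot,k)$ is convex and nonnegative. By \eqref{eq:conserve}, their sum differs from $F$ by a constant, so
\begin{align}
\sum_{i\in\cV}e_i(z,k)=\varphi(z)+V(k),\quad\forall z\in\cX.\label{eq:total}
\end{align}
This is a form of Bregman's Pythagorean identity \cite{Bregman67}. It shows that iteration $k$ lowers the mass of the gossiping pair by the same amount $\Delta(k)=V(k-1)-V(k)$ at every $z$.

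Similarity controls how the remaining mass is divided. Given $q\in(0,\frac12]$, we say that the {\em splitting condition} holds if, for all $z$ and $k$, there are two weights $\theta_l(z,k)\ge q$, $l\in u(k)$, with sum $1$, such that
\begin{align}
e_l(z,k)\le\theta_l(z,k)\sum_{i\in u(k)}e_i(z,k-1),\quad\forall l\in u(k).\label{eq:split}
\end{align}
The weights must be measurable functions of $z$ and of the history up to iteration $k$. The slacks in the two inequalities \eqref{eq:split} add up to $\Delta(k)$. Hence $\Delta(k)\ge0$ and
\begin{align}
\sum_{i\in u(k)}e_i(z,k-1)\le q^{-1}\bigl(e_l(z,k)+\Delta(k)\bigr),\quad\forall l\in u(k).\label{eq:back}
\end{align}

\begin{lemma}\label{lem:PEsplit}
Under Assumptions~\ref{asm:legendre} and~\ref{asm:similar}, PE satisfies the splitting condition with $q=1/(1+\kappa)$.
\end{lemma}

\begin{proof}
Take $\theta_l(z,k)=e_l(z,k)/\sum_{i\in u(k)}e_i(z,k)$, or $\frac12$ if the denominator vanishes. The two new estimates coincide, so $\theta_l\ge q$ by \eqref{eq:compare}. The new mass of the pair is zero at its new estimate, so $\Delta(k)\ge0$. This gives \eqref{eq:split}.
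\end{proof}

Inequality \eqref{eq:back} can be followed backward in time. A {\em chain} from $j$ to $r$ in the window $(s,t]$ is a sequence of nodes $j=i_s,i_{s+1},\ldots,i_t=r$ such that, for each $k$, either $i_k=i_{k-1}$ or $\{i_{k-1},i_k\}=u(k)$. Iteration $k$ is {\em on} the chain if $i_k\in u(k)$. The {\em length} of the chain is the number of iterations on it. Since $e_r(\xh_r(t),t)=0$, applying \eqref{eq:back} along a chain of length at most $\ell$ gives
\begin{align}
e_j(\xh_r(t),s)\le q^{-\ell}\sum_{k\text{ on the chain}}\Delta(k).\label{eq:chain}
\end{align}
So if little is dissipated, the final estimate of node $r$ is a point at which every node that influenced $r$ had little mass. This idea yields a rate for arbitrary gossiping patterns.

\begin{theorem}\label{thm:order}
Consider PE under Assumptions~\ref{asm:legendre} and~\ref{asm:similar}, and let $q=1/(1+\kappa)$. If every node has a chain to node $r$ in $(s,t]$, then
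\[
V(t)\le(1-q^{N-1})V(s)\qquad\text{and}\qquad\varphi(\xh_r(t))\le q^{1-N}V(s).
\]
In particular, if the pairs that gossip infinitely often form a connected graph on $\cV$, then every $\xh_i(k)$ tends to $x^*$.
\end{theorem}

\begin{proof}
Let $z=\xh_r(t)$, let $S(k)$ be the set of nodes with a chain to $r$ in $(k,t]$, and let $Y(k)=\sum_{i\in S(k)}e_i(z,k)$. Then $Y(t)=0$. If $u(k)$ lies inside or outside $S(k)$, then $Y(k-1)\le Y(k)+\Delta(k)$. Otherwise $S(k-1)$ has one more node than $S(k)$, and \eqref{eq:back} gives $Y(k-1)\le q^{-1}(Y(k)+\Delta(k))$. The latter case occurs $N-1$ times, so \eqref{eq:total} yields
\[
\varphi(z)+V(s)=Y(s)\le q^{1-N}(V(s)-V(t)).
\]
Both inequalities follow. Under the connectivity hypothesis, they apply to every $s$, every $r$, and all large $t$. Hence $V(k)\to0$ and $\varphi(\xh_r(k))\to0$. Since $\varphi$ is convex and vanishes only at $x^*$, we get $\xh_r(k)\to x^*$.
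\end{proof}

The rate in Theorem~\ref{thm:order} involves neither the dimension nor the conditioning, but it is exponentially small in $N$. Our main theorem shows that, under uniform gossip, the rate per node does not deteriorate with $N$ at all.

\begin{theorem}\label{thm:main}
Consider PE with uniform gossip under Assumptions~\ref{asm:legendre} and~\ref{asm:similar}. Let $q=1/(1+\kappa)$ and
\[
\tau=\min\{N,d/q\}^{C\ln(1/q)},
\]
where $C$ is a sufficiently large absolute constant. Then
\begin{align}
\E V(k)\le Ne^{-k/(\tau N)}V(0),\quad\forall k\ge0.\label{eq:main}
\end{align}
Moreover, if $\epsilon\in(0,1)$ and $k\ge\tau N\ln(N/\epsilon)$, then with probability at least $1-\epsilon$,
\begin{align}
F(\xh_i(k))-F(x^*)\le\epsilon V(0),\quad\forall i\in\cV.\label{eq:primal}
\end{align}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For fixed $\kappa$, the factor $\tau$ is bounded by a polynomial in $d$ alone, and also by a polynomial in $N$ alone. We have not tried to optimize $C$. In the other direction, a node is idle up to time $k$ with probability $(1-2/N)^k$, so on every instance
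\begin{align}
\E V(k)\ge(1-2/N)^kV(0).\label{eq:idle}
\end{align}
The next theorem shows that the term $N\log N$ is also needed, and that neither bounded dimension nor uniform gossip can simply be dropped.

\begin{theorem}\label{thm:lower}
Let $N\ge2$. In each of the following cases, there are functions satisfying Assumptions~\ref{asm:legendre} and~\ref{asm:similar} for which PE behaves as stated.
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}\itemsep-\parsep
\item Let $d\ge1$ and $\kappa\ge1$. With uniform gossip, $\E V(k)>\frac12V(0)$ for all $k\le\frac18N\ln N$.
\item Let $d=N3^{N(N-1)/2}$ and $\kappa>1$. With uniform gossip, $\E V(k)>\frac12V(0)$ for all $k\le\frac1{32}N^{2\kappa/(\kappa+1)}$.
\item Let $d=2$ and $\kappa>1$, and fix a connected graph on $\cV$ of diameter $D$. For every sequence of gossips along its links, $V(k)>\frac12V(0)$ for all $k\le\frac14\kappa^{\lfloor(D-1)/2\rfloor}$.
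\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Fix $d$ and $\kappa$, and let $N\ge3$ and $\epsilon\le\frac12$. By \eqref{eq:main}, \eqref{eq:idle}, and part~(a), the worst-case number of uniform gossips needed for $\E V(k)\le\epsilon V(0)$ is $\Theta(N\log(N/\epsilon))$. In part~(c), one instance defeats every gossip order, including orders chosen with full knowledge of the functions. Applied to a path, it shows that the exponential dependence on $N$ in Theorem~\ref{thm:order} is unavoidable for every $\kappa>1$.

Two is the smallest dimension in which this can happen. Suppose the pairs are independent with an arbitrary common distribution, and let $\lambda$ be the largest number such that
\begin{align}
\tfrac12\E(\xi_i-\xi_j)^2\ge\lambda\sum_{l\in\cV}(\xi_l-\bar\xi)^2,\quad\forall\xi\in\R^N,\label{eq:gap}
\end{align}
where $\{i,j\}$ is the random pair and $\bar\xi$ is the mean of the $\xi_l$'s. This is the spectral gap that governs randomized averaging \cite{Boyd06}.

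\begin{theorem}\label{thm:scalar}
Consider PE with independent, identically distributed pairs under Assumptions~\ref{asm:legendre} and~\ref{asm:similar}. If $d=1$, then $\E V(k)\le\kappa^{5/2}N^2(1-\lambda/\kappa)^{k/2}V(0)$ for all $k\ge0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:scalar}.
\end{proof}

For example, on a path with uniformly chosen links and fixed $\kappa>1$, PE halves the expected error in $O(N^3\log N)$ iterations if $d=1$, but may need $e^{\Omega(N)}$ iterations if $d=2$.

\section{Pairwise Tilting}\label{sec:PT}

In PE, one of the two gossiping nodes must know both functions. Pairwise Bisectioning \cite{Lu11} avoids this by using the order of the real line. Theorems~\ref{thm:order} and~\ref{thm:main} suggest another way, because their proofs use only the conservation and splitting conditions. The two estimates need not become equal.

In the following algorithm, node $j$ transfers to node $i$ a fraction of the tangent of its mass at $\xh_i$. Node $i$ picks the fraction so that its own mass would stay nonnegative even if the transfer were doubled. The update of node $j$ is a convex combination of two of its gradients, as in dual-free coordinate ascent \cite{Shalev16}.

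\begin{algorithm}[Pairwise Tilting]\label{alg:PT}\ \\
{\em Initialization}: Each node $i$ sets $\xh_i\leftarrow x_i^*$.\\
{\em Operation}: The gossiping nodes take the roles $i$ and $j$, by any rule that does not depend on future pairs, and proceed as follows.
\begin{enumerate}\itemsep-\parsep
\item Node $i$ sends $\xh_i$. Node $j$ returns $a=D_j(\xh_i,\xh_j)$ and $b=\nabla f_j(\xh_i)-\nabla f_j(\xh_j)$. These define the affine function $T(z)=a+\langle b,z-\xh_i\rangle$.
\item Node $i$ finds the largest $\eta\in\{\frac12,\frac14,\ldots\}$ such that $\inf_{z\in\cX}\,[D_i(z,\xh_i)+2\eta T(z)]\ge0$, and sends $\eta$.
\item Node $i$ adopts the minimizer of $g_i=D_i(\cdot,\xh_i)+\eta T$. Node $j$ adopts the minimizer of $g_j=D_j(\cdot,\xh_j)-\eta T$.
\end{enumerate}
\end{algorithm}

An iteration transmits $2d+2$ numbers. Each node only minimizes its own function plus affine terms, and there is nothing to tune.

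\begin{lemma}\label{lem:PTsplit}
Under Assumptions~\ref{asm:legendre} and~\ref{asm:similar}, PT is well-defined, and Step~2 ends with $\eta>1/(4\kappa)$. Moreover, PT satisfies \eqref{eq:conserve} and the splitting condition with $q=1/(8\kappa^2)$.
\end{lemma}

\begin{proof}
Let $e_i$ and $e_j$ denote the masses before the gossip. Direct calculation gives $T=e_j-D_j(\cdot,\xh_i)$, so by \eqref{eq:compare},
\begin{align}
e_j-\kappa e_i\le T\le e_j-e_i/\kappa.\label{eq:tangent}
\end{align}
The test in Step~2 therefore succeeds whenever $2\eta\le1/\kappa$, so $\eta>1/(4\kappa)$. The test implies $g_i\ge e_i/2$. The left inequality in \eqref{eq:tangent} gives $\eta e_j\le g_i+\eta\kappa e_i$, so $e_j\le6\kappa g_i$ and $e_i+e_j\le8\kappa g_i$. The right inequality gives $g_j\ge e_j/2+e_i/(4\kappa^2)$.

Thus both $g_i$ and $g_j$ are at least $q(e_i+e_j)$, and their minimizers exist by Lemma~\ref{lem:exist}. The two gradients change by $-\eta b$ and $\eta b$, which preserves \eqref{eq:conserve}. The new masses are $g_l-\min g_l\le g_l$, and $g_i+g_j=e_i+e_j$. Hence \eqref{eq:split} holds with $\theta_l=g_l/(e_i+e_j)$, or $\frac12$ where the denominator vanishes.
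\end{proof}

\begin{theorem}\label{thm:PT}
Theorems~\ref{thm:order} and~\ref{thm:main} hold for PT, with $q=1/(8\kappa^2)$.
\end{theorem}

\begin{proof}
Their proofs use the update rule only through \eqref{eq:conserve} and \eqref{eq:split}, which Lemma~\ref{lem:PTsplit} provides.
\end{proof}

\section{Conclusion}\label{sec:concl}

For Legendre functions with minimizers and similar curvatures, PE converges at a geometric rate that does not depend on their conditioning. With uniform gossip and fixed $d$ and $\kappa$, it needs the same order of iterations as averaging, and PT achieves this order without exchanging functions. On general graphs, randomized PE keeps pace with averaging in one dimension, but can be exponentially slower in two. Two questions remain open. One is the true growth of $\tau$ with $d$, since our upper bound is polynomial while Theorem~\ref{thm:lower}(b) uses a very large dimension. The other is whether some one-hop, parameter-free rule that keeps the functions private can avoid the slowdown of Theorem~\ref{thm:lower}(c), which we have proved only for PE.

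\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We assume uniform gossip, \eqref{eq:conserve}, and \eqref{eq:split}. Let $\cF_k$ be the history up to iteration $k$. We may assume $V(0)>0$, since otherwise all estimates equal $x^*$ forever. The first two lemmas bound the dissipation from below by the disagreement within a small random set of nodes.

\begin{lemma}\label{lem:chains}
Fix $r\in\cV$, integers $2\le m\le N$ and $L\ge1$, and a window of $LN$ iterations. The probability that fewer than $m$ nodes have a chain to $r$ is at most $m^2e^{-L}$. The probability that some chain to $r$ has length at least $22L$ is at most $e^{-L}$.
\end{lemma}

\begin{proof}
Reveal the pairs backward. The number $n$ of nodes with a chain to $r$ starts at $1$, and at each step it grows by one with probability $\frac{2n(N-n)}{N(N-1)}$. The expected decrease of $\frac{N-n}n$ in one step is thus
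\[
\frac{N-n}{n}\cdot\frac{2n}{(N-1)(n+1)}\ge\frac1N\cdot\frac{N-n}n.
\]
So its final expectation is at most $(N-1)e^{-L}$. If $n<m$, then $\frac{N-n}n=\frac{n(N-n)}{n^2}\ge\frac{N-1}{m^2}$. Markov's inequality gives the first claim.

A chain of length at least $\ell=22L$ yields iterations $k_1<\cdots<k_\ell$ and nodes $j_0,\ldots,j_\ell=r$ with $j_{a-1},j_a\in u(k_a)$ for each $a$. For fixed $k_a$'s, the expected number of such node sequences is $(4/N)^\ell$. The probability in question is therefore at most $\binom{LN}{\ell}(4/N)^\ell\le(4e/22)^\ell\le e^{-L}$.
\end{proof}

From now on, put
\[
m=\min\{N,\lceil640d/q\rceil\},\qquad L=\lceil2\ln(2m)\rceil,\qquad c=\tfrac14q^{22L}e^{-2L}.
\]
Let $\mu(k)$ be the average of $\inf_{z\in\cX}\max_{j\in S}e_j(z,k)$ over all $m$-element sets $S\subset\cV$.

\begin{lemma}\label{lem:drop}
For every $s\ge0$, $\E[V(s)-V(s+LN)\mid\cF_s]\ge cN\mu(s)$.
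\end{lemma}

\begin{proof}
Condition on $\cF_s$, let $t=s+LN$, and choose $r\in\cV$ uniformly and independently. Let $S$ be the set of nodes with a chain to $r$ in $(s,t]$, and let $I_r$ be the set of iterations on such chains. By Lemma~\ref{lem:chains}, with probability at least $\frac12$ we have $|S|\ge m$ and all these chains are shorter than $22L$. This event is invariant under relabeling of the nodes. Hence, given the event and $|S|$, the set $S$ is uniformly distributed. Since enlarging $S$ cannot decrease $\inf_z\max_{j\in S}e_j(z,s)$, inequality \eqref{eq:chain} gives
\[
\tfrac12\mu(s)\le q^{-22L}\,\E\sum_{k\in I_r}\Delta(k)=\frac{q^{-22L}}N\sum_{k=s+1}^t\E[\Delta(k)n_k],
\]
where $n_k$ is the number of nodes reached from $u(k)$ by chains in $(k,t]$. In forward time, a reached set of size $n$ grows with probability at most $2n/N$ per iteration. So $\E[n_k\mid\cF_k]\le2(1+2/N)^{LN}\le2e^{2L}$. As $\Delta(k)$ is nonnegative and $\cF_k$-measurable, the lemma follows.
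\end{proof}

If $m=N$, then $\mu(s)\ge V(s)/N$ by \eqref{eq:total}, and Lemma~\ref{lem:drop} gives
\begin{align}
\E V(k)\le(1-c)^{\lfloor k/(LN)\rfloor}V(0).\label{eq:smallN}
\end{align}
Suppose now that $m<N$, so that $N>m\ge640d/q$. To bound $\mu$ from below, we use a version of the sampling lemma of \cite{Clarkson95, Gartner01}.

\begin{lemma}\label{lem:helly}
Let $C_1,\ldots,C_N\subset\R^d$ be convex, and suppose every point lies outside at least $\beta N$ of them, where $\beta>0$. For a uniformly random $m$-element set $S$, the probability that $\bigcap_{j\in S}C_j\ne\emptyset$ is at most $(d+1)/(\beta(m+1))$.
\end{lemma}

\begin{proof}
Pick one point in each nonempty intersection of some of the $C_j$'s, and replace each $C_j$ by the convex hull of the picked points it contains. This preserves the hypothesis and the intersection pattern, so we may assume the sets are compact. Let $z_S$ be the point of least norm in $\bigcap_{j\in S}C_j$, if there is one. Draw $j$ uniformly from $\cV\setminus S$, and consider the event that $z_S$ exists and $z_S\notin C_j$. Its probability is at least $\beta\Pr(z_S\text{ exists})$.

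Now condition on $R=S\cup\{j\}$. Let $B$ be the open ball of radius $\|z_R\|$ about the origin, or $B=\R^d$ if $z_R$ does not exist. By Helly's theorem, there is $R_0\subset R$ with $|R_0|\le d+1$ and $B\cap\bigcap_{i\in R_0}C_i=\emptyset$. If $j\notin R_0$, then either $z_S$ does not exist or $z_S=z_R\in C_j$. So the event has probability at most $(d+1)/(m+1)$.
\end{proof}

We next study the masses at a fixed $z$. Say that a sequence $\xi(k)\in\R^N$, $k\ge s$, {\em follows the weights at $z$} if $\xi_l(k)=\theta_l(z,k)\sum_{i\in u(k)}\xi_i(k-1)$ for $l\in u(k)$ and the other entries do not change. Write $e(z,k)$ for the vector of masses, and put $M=2/q$.

\begin{lemma}\label{lem:fixed}
If $\xi$ follows the weights at $z$ from an $\cF_s$-measurable start, or if $\xi(k)=e(z,k)$, then
\begin{align}
\E[\|\xi(k)\|^2\mid\cF_{k-1}]\le\Bigl(1-\frac{2q}N\Bigr)\|\xi(k-1)\|^2+\frac2{N^2}\Bigl(\sum_i\xi_i(k-1)\Bigr)^2.\label{eq:second}
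\end{align}
If $w$ follows the weights at $z$ from $w(s)=\one=(1,\ldots,1)$, then for every $k\ge s$,
\begin{align}
\Pr\Bigl(\sum_j\min\{w_j(k),M\}\le\frac N2\Bigm|\cF_s\Bigr)\le e^{-qN/64}.\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
The squares of the two weights add up to at most $1-2q(1-q)\le1-q$. So a gossip of $\{i,j\}$ changes $\|\xi\|^2$ by at most $-q(\xi_i^2+\xi_j^2)+2(1-q)\xi_i\xi_j$. For a uniform pair, $\E(\xi_i^2+\xi_j^2)=2\|\xi\|^2/N$ and $\E\xi_i\xi_j\le(\sum_l\xi_l)^2/N^2$. This proves \eqref{eq:second}.

For \eqref{eq:tail}, let $w^{ij,b}$ be $w$ with $(w_i,w_j)$ replaced by $(b,1-b)(w_i+w_j)$. For a bounded, convex function $\Psi$ on $[0,\infty)^N$ that is symmetric in its arguments, put $P\Psi(w)=\E\Psi(w^{ij,B})$, where the pair is uniform and $B$ is an independent $\mathrm{Beta}(q,q)$ variable. This is the beta version of the exchange in \cite{KMP82}. The function $P\Psi$ is again bounded, convex, and symmetric.

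The map $b\mapsto\Psi(w^{ij,b})$ is convex and symmetric about $\frac12$, and
\[
\E\min\{B,1-B\}\le2\E B(1-B)=\frac q{2q+1}\le q.
\]
By Jensen's inequality, $\Psi(w^{ij,\theta})\le\E_B\Psi(w^{ij,B})$ for every pair and every $\theta\in[q,1-q]$. Hence $\E[\Psi(w(k))\mid\cF_{k-1}]\le P\Psi(w(k-1))$. Let $\gamma_1,\ldots,\gamma_N$ be independent gamma variables with shape $q$ and mean $1$. Their joint law is invariant under $P$, because $\gamma_i/(\gamma_i+\gamma_j)$ is $\mathrm{Beta}(q,q)$ and independent of $\gamma_i+\gamma_j$. Induction and Jensen's inequality now give
\[
\E[\Psi(w(k))\mid\cF_s]\le P^{k-s}\Psi(\one)\le\E P^{k-s}\Psi(\gamma)=\E\Psi(\gamma).
\]
Take $\Psi(w)=\exp(-\frac1{4M}\sum_j\min\{w_j,M\})$. We have $\E\gamma_1^2=1+1/q\le M$ and $\min\{x,M\}\ge x-x^2/(4M)$, so $\E\min\{\gamma_1,M\}\ge\frac34$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\E\Psi(\gamma)\le\exp(-\frac{5N}{32M})$. By Markov's inequality, the probability in \eqref{eq:tail} is at most $\exp(\frac N{8M}-\frac{5N}{32M})=e^{-qN/64}$.
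\end{proof}

To pass from one $z$ to all $z$, we use the geometry of $F$. For $h>0$, the set $K_h=\{z\in\cX:\varphi(z)\le h\}$ is bounded and convex, and has $x^*$ in its interior. Let $\|\cdot\|_h$ be the norm whose unit ball is the closure of $K_h-K_h$. If $\|z-x^*\|_h>1$, then $\varphi(z)>h$ and $x^*+\frac h{\varphi(z)}(z-x^*)\in K_h$. Therefore
\begin{align}
\varphi(z)\ge h\|z-x^*\|_h\quad\text{whenever }\|z-x^*\|_h>1.\label{eq:growth}
\end{align}
Let $\nu_h$ be the uniform probability measure on $B_h=\{z\in\cX:\|z-x^*\|_h\le35\}$, a convex set containing $K_h$. The Rogers--Shephard inequality \cite{Rogers57} gives $\mathrm{vol}(K-K)\le4^d\,\mathrm{vol}(K)$ for every convex body $K\subset\R^d$. Since $16\cdot35\cdot4=2240$, it follows that
\begin{align}
\nu_h\bigl(\tfrac{15}{16}z_0+\tfrac1{16}K_h\bigr)\ge2240^{-d},\quad\forall z_0\in B_h.\label{eq:volume}
\end{align}

We track how concentrated the masses are at the current scale of the error. Put $\varrho=e^{-q/(3N)}$, $H(0)=V(0)$, and
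\[
H(k)=\max\{V(k-1),\varrho H(k-1)\}.
\]
Then $H(k)$ is positive and $\cF_{k-1}$-measurable, $H(k)\ge V(k-1)\ge V(k)$, and $\varrho H(k-1)\le H(k)\le H(k-1)$. With $\omega(x)=\min\{x,1/x\}$, define
\[
Z(k)=\sum_{h\in2^{\mathbb Z}}\omega\Bigl(\frac h{H(k)}\Bigr)\int\frac{N\|e(z,k)\|^2}{(\varphi(z)+H(k))^2}\,d\nu_h(z).
\]
The coefficients $\omega(h/H(k))$ add up to at most $4$, so $Z(0)\le4N$ by \eqref{eq:total}. Replacing $H(k-1)$ by $H(k)$ multiplies each term by at most $\varrho^{-3}=e^{q/N}$. Hence \eqref{eq:total} and \eqref{eq:second} give $\E[Z(k)\mid\cF_{k-1}]\le e^{-q/N}Z(k-1)+8/N$. Iterating,
\begin{align}
\E[Z(t)\mid\cF_s]\le\tfrac12Z(s)+16/q\quad\text{whenever }t-s\ge N/q.\label{eq:Z}
\end{align}
Finally, put
\[
A=\frac{512}q,\qquad k_0=\Bigl\lceil\frac N{2q}\bigl(10d+\ln(1024A)\bigr)\Bigr\rceil,\qquad k_1=k_0+\Bigl\lceil\frac{256}c\Bigr\rceil LN.
\]

\begin{lemma}\label{lem:stage}
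If $Z(s)\le A$, then $\Pr(V(s+k_1)\le\frac78H(s)\mid\cF_s)\ge\frac12$.
\end{lemma}

\begin{proof}
Condition on $\cF_s$, and write $v=V(s)$ and $W(z)=\varphi(z)+v$. We may assume $v\ge H(s)/2$, since $V$ is non-increasing. Choose $h\in2^{\mathbb Z}$ with $v/2<h\le v$. Then $\omega(h/H(s))\ge\frac14$ and $\varphi+H(s)\le2W$, so
\begin{align}
\int\frac{N\|e(z,s)\|^2}{W(z)^2}\,d\nu_h(z)\le16A.\label{eq:start}
\end{align}

{\em Step 1: spreading at most points.} Fix $k\ge s+k_0$. For each $z$, let $p$ and $w$ follow the weights at $z$ from $p(s)=Ne(z,s)/W(z)$ and $w(s)=\one$. Call $z$ {\em good} if $\sum_j\min\{p_j(k),M\}\ge\frac38N$. The difference $p-w$ follows the weights, its entries sum to zero, and $\|p(s)-w(s)\|\le\|p(s)\|$. By \eqref{eq:second} and the Cauchy--Schwarz and Markov inequalities,
\[
\Pr\bigl(\|p(k)-w(k)\|_1>N/8\bigr)\le64e^{-2qk_0/N}\|p(s)\|^2/N.
\]
By \eqref{eq:start}, the $\nu_h$-average of the right-hand side is at most $e^{-10d}$. The bound in \eqref{eq:tail} is also at most $e^{-10d}$. So the expected $\nu_h$-measure of the points that are not good is at most $2e^{-10d}\le\frac14\cdot2240^{-d}$. With probability at least $\frac34$, that measure is less than $2240^{-d}$.

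Suppose that this event occurs and that $V(k)\ge\frac78v$. By \eqref{eq:split}, $e_j(z,k)\le W(z)p_j(k)/N$ for all $j$. By \eqref{eq:total}, the slacks add up to $v-V(k)\le W(z)/8$. Hence
\begin{align}
\sum_j\min\{e_j(z,k),MW(z)/N\}\ge W(z)/4\quad\text{for every good }z.\label{eq:good}
\end{align}

{\em Step 2: spreading at all points.} Let $z_1\in\cX$ be arbitrary. If $z_1\in B_h$, put $z_0=z_1$ and $\chi=0$. Otherwise, let $z_0$ be the point of the segment $[x^*,z_1]$ with $\|z_0-x^*\|_h=35$, and put $\chi=1$. By \eqref{eq:volume}, there is a good point $z=\frac{15}{16}z_0+\frac1{16}y$ with $y\in K_h$. The masses are convex and nonnegative, so
\[
e_j(z,k)\le e_j(z_1,k)+\tfrac1{16}e_j(y,k)+\chi e_j(x^*,k).
\]
By \eqref{eq:total}, the second terms add up to at most $v/8\le W(z)/8$, and the third terms to at most $\chi v$. If $\chi=1$, then $\|z-x^*\|_h>32$, so $W(z)\ge16v$ by \eqref{eq:growth}. In both cases, \eqref{eq:good} gives
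\[
\sum_j\min\{e_j(z_1,k),MW(z)/N\}\ge W(z)/16.
\]
The nodes with $e_j(z_1,k)<v/(32N)$ contribute at most $W(z)/32$ to this sum. So at least $N/(32M)=qN/64$ nodes have $e_j(z_1,k)\ge v/(32N)$.

{\em Step 3: dissipation.} Apply Lemma~\ref{lem:helly} with $\beta=q/64$ to the sets $C_j=\{z\in\cX:e_j(z,k)<v/(32N)\}$. Since $m\ge640d/q$, at least half of the $m$-element subfamilies have empty intersection. Thus $\mu(k)\ge v/(64N)$ under the suppositions of Step~1.

Let $\pi=\Pr(V(s+k_1)\ge\frac78v)$. For $s+k_0\le k\le s+k_1$, those suppositions hold with probability at least $\pi-\frac14$. Lemma~\ref{lem:drop} then gives
\[
\E[V(k)-V(k+LN)]\ge\frac{cv}{64}\Bigl(\pi-\frac14\Bigr).
\]
Add these inequalities over the $\lceil256/c\rceil$ consecutive windows from $s+k_0$ to $s+k_1$. The total drop is at most $v$, so $\pi\le\frac12$. Since $v\le H(s)$, the lemma follows.
\end{proof}

Let $k_2=k_1+\lceil N/q\rceil$. By the definition of $H$,
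\[
H(s+k_2)\le\max\{V(s+k_1),e^{-1/3}H(s)\}.
\]
So Lemma~\ref{lem:stage} gives $\E[H(s+k_2)\mid\cF_s]\le\frac{15}{16}H(s)$ whenever $Z(s)\le A$. Consider $\Lambda=H\cdot(A+Z)$. Since $H$ is non-increasing and $16/q=A/32$, inequality \eqref{eq:Z} yields
\[
\E[\Lambda(s+k_2)\mid\cF_s]\le
\begin{cases}
H(s)\bigl(\frac{31}{32}A+\frac12Z(s)\bigr),&\text{if }Z(s)\le A,\\[2pt]
H(s)\bigl(\frac{33}{32}A+\frac12Z(s)\bigr),&\text{if }Z(s)>A.
\end{cases}
\]
Both expressions are at most $\frac{31}{32}\Lambda(s)$. As $V\le\Lambda/A$ and $V$ is non-increasing,
\begin{align}
\E V(k)\le\Bigl(1+\frac N{256}\Bigr)\Bigl(\frac{31}{32}\Bigr)^{\lfloor k/k_2\rfloor}V(0).\label{eq:largeN}
\end{align}

Put $n=\min\{N,d/q\}\ge2$. Then $m\le641n$, so $L=O(\ln n)$ and $L/c\le n^{O(\ln(1/q))}$, with absolute implied constants. If $m<N$, then $n=d/q$, and also $k_2/N\le n^{O(\ln(1/q))}$. Hence \eqref{eq:smallN} and \eqref{eq:largeN} prove \eqref{eq:main} with some $\tau_0\le n^{O(\ln(1/q))}$ in place of $\tau$.

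It remains to prove \eqref{eq:primal}. Let $L'=\lceil\ln(4N^3/\epsilon)\rceil$ and $s=k-L'N$. By Lemma~\ref{lem:chains}, with probability at least $1-\epsilon/2$, every node has a chain to every node in $(s,k]$ and all chains are shorter than $22L'$. In that event, \eqref{eq:total} and \eqref{eq:chain} give $\varphi(\xh_r(k))\le Nq^{-22L'}V(s)$ for all $r$. By Markov's inequality, this bound exceeds $\epsilon V(0)$ with probability at most $\epsilon/2$, provided that
\[
s\ge\tau_0N\bigl(22L'\ln(1/q)+\ln(2N^2/\epsilon^2)\bigr).
\]
If $C$ is large enough, this holds for all $k\ge\tau N\ln(N/\epsilon)$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first show that PE can imitate a simple process with $n\ge2$ types of mass. Let $\rho\ge1$. Give each node a vector $a_i(0)\in[0,\infty)^n$ with at least one zero entry, and each ordered pair of nodes a vector $c^{ij}\in[1,\rho]^n$. When $u(k)=\{i,j\}$, put
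\begin{align}
\delta(k)&=\min_l\bigl(a_{il}(k-1)+a_{jl}(k-1)\bigr),\nonumber\\
a_{il}(k)&=\frac{c^{ij}_l}{c^{ij}_l+c^{ji}_l}\bigl(a_{il}(k-1)+a_{jl}(k-1)-\delta(k)\bigr),\label{eq:ideal}
\end{align}
and likewise for $j$. The other vectors do not change. Let $V^\circ(k)=\min_l\sum_ia_{il}(k)$, so that $V^\circ(k)=V^\circ(k-1)-\delta(k)$.

The function $f_i$ cannot depend on the partner of node $i$. The next lemma lets one extra coordinate identify that partner.

\begin{lemma}\label{lem:labels}
Let $K\ge0$ and $\eta\in(0,1)$. There are smooth functions $\psi_i:\R\to\R$ with $\sup|\psi_i''-1|<\eta$ and a finite set $U\subset(0,\eta)$, each point of which has a single {\em owner} that is a set of one or two nodes, with the following properties. The minimizer of $\psi_i$ is a point of $U$ with owner $\{i\}$. In any run of PE on the $\psi_i$'s with at most $K$ iterations, a gossip of $\{i,j\}$ produces a point of $U$ with owner $\{i,j\}$.
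\end{lemma}

\begin{proof}
Start with $\psi_i(t)=\frac12(t-t_i^*)^2$ for distinct $t_i^*\in(0,\eta)$, and let $U$ consist of these points. Treat the finitely many gossip sequences one at a time, in order of length. Suppose the next one ends with $\{i,j\}$, and let $t_i,t_j\in U$ be the values these nodes hold before that gossip. Their owners contain $i$ and $j$, respectively. The new value $t$ lies between them and solves
\[
\psi_i'(t)+\psi_j'(t)=\psi_i'(t_i)+\psi_j'(t_j).
\]
If $t\notin U$, add it with owner $\{i,j\}$. If it already has that owner, do nothing.

Otherwise one of the two nodes, say $j$, is not in the owner of $t$. Add to $\psi_j'$ a small smooth bump that is nonzero at $t$ and zero on the rest of $U$. The value $\psi_j'(t)$ occurs in none of the equations solved so far, including $\psi_j'(t_j^*)=0$, and it does not occur on the right-hand side above. So all earlier values are unchanged, while the new value moves slightly away from $t$. For a small enough bump, it lies outside $U$ and the bound on $\psi_j''$ persists. Add it to $U$ with owner $\{i,j\}$.
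\end{proof}

\begin{lemma}\label{lem:realize}
Let $\kappa>\rho$ and $K\ge0$. There are functions of $n$ variables satisfying Assumptions~\ref{asm:legendre} and~\ref{asm:similar} for which PE has $|V(k)-V^\circ(k)|\le\frac1{10}$ for all $k\le K$ and all gossip sequences. If $\rho=1$, the same holds with $n-1$ variables and $\kappa=1$.
\end{lemma}

\begin{proof}
Choose $\eta\in(0,\frac12)$ with $\rho+2\eta\le\kappa(1-2\eta)$ and $N\eta^2\le\frac1{20}$, and apply Lemma~\ref{lem:labels}. Choose smooth functions $c_{il}:\R\to[1,\rho]$ that are constant outside a bounded set, constant near each point of $U$, and equal to $c^{ij}_l$ near the points with owner $\{i,j\}$. Regard $\Sigma=\{y\in(0,1)^n:\sum_ly_l=1\}$ as an open subset of $\R^{n-1}$. On $\cX=\R\times\Sigma$, define
\[
f_i(t,y)=\psi_i(t)+\langle a_i(0),y\rangle-2\sigma\sum_lc_{il}(t)\sqrt{y_l},
\]
where $\sigma>0$ will be small. Implied constants below do not depend on $\sigma$ or on $(t,y)$.

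The second derivative of $f_i$ in a direction $(\dot t,\dot y)$ is
\[
\psi_i''\dot t^2+\frac\sigma2\sum_lc_{il}y_l^{-3/2}\dot y_l^2-2\sigma\sum_l\bigl(c_{il}''y_l^{1/2}\dot t^2+c_{il}'y_l^{-1/2}\dot t\dot y_l\bigr).
\]
Let $Q=\dot t^2+\frac\sigma2\sum_ly_l^{-3/2}\dot y_l^2$. Since $y_l^{-1/2}\le y_l^{-3/4}$, the last term is $O(\sqrt\sigma)Q$. For small $\sigma$, the second derivative thus lies between $(1-2\eta)Q$ and $(\rho+2\eta)Q$. This gives strict convexity and Assumption~\ref{asm:similar}. The gradient blows up at the boundary of $\Sigma$, where some $y_l$ tends to $0$ while another is at least $1/n$.

At a point $(t,y)$ with $t\in U$, we have $\partial_tf_i=\psi_i'(t)$. The gradient in $y$, modulo multiples of $\one$, is $a_i(0)-b_i$, where
\[
b_{il}=\sigma c_{il}(t)/\sqrt{y_l}.
\]
So $f_i$ has a minimizer: take the minimizer of $\psi_i$ and then minimize over $y$, the minimum being interior because of the square roots.

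We claim that the first coordinates of the estimates run PE on the $\psi_i$'s up to time $K$. Suppose this holds before a gossip of $\{i,j\}$, and let $b_i,b_j$ be evaluated at the current estimates. Let $t$ be the value produced by scalar PE, and let $y\in\Sigma$ minimize
\[
\langle b_i+b_j,y\rangle-2\sigma\sum_l(c^{ij}_l+c^{ji}_l)\sqrt{y_l}.
\]
Then $(t,y)$ solves the equation in Algorithm~\ref{alg:PE}, so it is the new estimate. This proves the claim.

The optimality condition for $y$ shows that the vectors $b_i(k)$ obey \eqref{eq:ideal} with some scalar $\delta'(k)$ in place of $\delta(k)$. Their entries are positive, and are $O(\sigma)$ at any index with $y_l\ge1/n$. Hence
\[
\delta'(k)=\min_l\bigl(b_{il}(k-1)+b_{jl}(k-1)\bigr)+O(\sigma).
\]
Similarly, $b_i(0)-a_i(0)$ is a multiple of $\one$, and it is $O(\sigma)$ because $a_i(0)$ has a zero entry. By induction, $b_i(k)=a_i(k)+O(\sigma)$ for $k\le K$.

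Finally, write $\xh_i(k)=(t_i,y^i)$. Since $\langle b_i(k),y^i\rangle=O(\sigma)$,
\[
e_i((t,y),k)=\bigl[\psi_i(t)-\psi_i(t_i)-\psi_i'(t_i)(t-t_i)\bigr]+\langle a_i(k),y\rangle+O(\sigma).
\]
By \eqref{eq:total}, $V(k)$ is the infimum of the sum of these expressions. The sum of the brackets has its infimum in $[0,N\eta^2]$, and the sum of the inner products has infimum $V^\circ(k)$. The first assertion follows for small $\sigma$. If $\rho=1$, delete the coordinate $t$ and the $\psi_i$'s. The $f_i$'s then differ by linear terms, and the same argument applies.
\end{proof}

In each construction below, $V^\circ(0)=1$. By Lemma~\ref{lem:realize}, it suffices to show that $V^\circ(k)$, or its expectation, is at least $\frac23$ in the stated range of $k$.

\medskip{\em Part (a).} Take $n=2$, $\rho=1$, $a_1(0)=(1,0)$, $a_2(0)=(0,1)$, and $a_i(0)=0$ otherwise. Let $S_1$ and $S_2$ be the sets of nodes holding the two types. Nothing is dissipated until a gossiping pair meets both sets. Let $Y(k)=|S_1||S_2|$ if this has not happened by iteration $k$, and $Y(k)=0$ otherwise. Each $S_l$ grows with probability at most $2|S_l|/N$, so $\E Y(k)\le(1+4/N)^k$. The probability of a meeting by iteration $K\le\frac18N\ln N$ is thus at most
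\[
\sum_{k=0}^{K-1}\frac{2(1+4/N)^k}{N(N-1)}\le\frac{\sqrt N-1}{2(N-1)}\le\frac14.
\]
This proves (a) for $d=1$. For larger $d$, add to every $f_i$ the squared norm of $d-1$ new variables, which does not change $V$.

\medskip{\em Part (b).} Let $1<\rho<\kappa$ and $\alpha=(\rho-1)/(\rho+1)$. An {\em orientation} either leaves a pair of nodes neutral or names one of them the parent and the other the child, for each pair. The types are the pairs $l=(o,\mathcal O)$ of a node $o$ and an orientation $\mathcal O$, so $n=N3^{N(N-1)/2}$. Put $a_{il}(0)=1$ if $i=o$, and $0$ otherwise. Put $c^{ij}_l=\rho$ if $i$ is the child of $j$ in $\mathcal O$, and $1$ otherwise.

Fix $k$ and $\mathcal O$. Omitting the subtractions in \eqref{eq:ideal} can only increase the masses, and makes the process linear. The mass of type $(o,\mathcal O)$ held by the pair $u(k)$ at time $k-1$ is then $w_o(0)$, where $w$ is computed backward as follows. The vector $w(k-1)$ is the indicator of $u(k)$. If $u(s)=\{i,j\}$, then $w_i(s-1)=w_j(s-1)=\theta_iw_i(s)+\theta_jw_j(s)$, and the other entries do not change. Here $\theta$ is $\frac{1-\alpha}2$ for a parent, $\frac{1+\alpha}2$ for a child, and $\frac12$ in a neutral pair. Thus $\delta(k)\le\min_ow_o(0)$ for every $\mathcal O$.

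We may therefore choose $\mathcal O$ while revealing the pairs backward. Whenever a pair joins a node in the support of $w$ to a node outside it, make the former the parent. Leave all other pairs neutral. This is consistent, because at any previously revealed occurrence of that pair both entries of $w$ were zero.

Let $Y=\sum_iw_i$, and let $r$ be the size of the support. Given that a step enlarges the support, the parent is uniform in the support, so $Y$ is multiplied by $1-\alpha/r$ in expectation. A neutral pair does not change $Y$. A repeated oriented pair increases $Y$ by at most the entry of its child, and each node is a child at most once. Hence the expectation of $Y/\prod_{a=2}^{r-1}(1-\alpha/a)$, which starts at $2$, grows by a factor of at most $1+\frac2{N(N-1)}$ per step. At time $0$, $\min_ow_o$ is zero if $r<N$, and at most $Y/N$ otherwise. So for $k\le N^2/32$,
\[
\E\delta(k)\le\frac{2e^{1/8}}N\prod_{a=2}^{N-1}\Bigl(1-\frac\alpha a\Bigr)\le\frac{2e^{1/8}}N\Bigl(\frac2N\Bigr)^\alpha\le5N^{-2\rho/(\rho+1)}.
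\]
If $\rho$ is close enough to $\kappa$, this gives $\E V^\circ(k)\ge\frac34$ for all $k\le\frac1{32}N^{2\kappa/(\kappa+1)}$.

\medskip{\em Part (c).} Let $1<\rho<\kappa$ and $R=\lfloor(D-1)/2\rfloor$. Label the nodes so that nodes $1$ and $2$ are at distance $D$, and use the initial vectors of part~(a). Let $d_i$ be the distance of node $i$ from node $1$. Put $\pi_i=\rho^{R-d_i}$ if $d_i\le R$, and $\pi_i=\rho^{d_i-R-1}$ otherwise. On each link, take $c^{ij}_1=c^{ij}_2=\pi_i/\min\{\pi_i,\pi_j\}\in[1,\rho]$. Set the remaining coefficients to $1$.

Let $Y_i=a_{i1}-a_{i2}$. A gossip preserves $Y_i+Y_j$, and replaces both $Y_i/\pi_i$ and $Y_j/\pi_j$ by a weighted mean of the two. Since $\pi_1,\pi_2\ge\rho^R$, we have $|Y_i|\le\pi_i\rho^{-R}$ at all times. The sum $\sum_{d_i\le R}Y_i$ starts at $1$. It changes only along links between distances $R$ and $R+1$. There $\pi_i=\pi_j=1$, so it changes by at most $\rho^{-R}$. The two types always have equal total mass, so
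\[
V^\circ(k)=\sum_ia_{i1}(k)\ge\sum_{d_i\le R}Y_i(k)\ge1-k\rho^{-R}.
\]
If $\rho$ is close enough to $\kappa$, this is at least $\frac23$ for all $k\le\frac14\kappa^R$.\qed

\subsection{Proof of Theorem~\ref{thm:scalar}}\label{app:scalar}

In one dimension, a change of variable makes all the functions well-conditioned at once. By Assumption~\ref{asm:similar}, the Stieltjes measures of the derivatives satisfy $df_j'\le\kappa\,df_i'$. Let $\sigma$ be the measure whose density with respect to $dF'$ is the minimum of their densities, so that $\sigma\le df_i'\le\kappa\sigma$. The map $\xi(x)=\int_{x^*}^xd\sigma$ is continuous and strictly increasing. Define $g_i$ on its range by $g_i'(\xi(x))=f_i'(x)$. The difference quotients of $g_i'$ lie in $[1,\kappa]$, the sum of the $g_i$'s is minimized at $0$, and the numbers $\xi_i(k)=\xi(\xh_i(k))$ are the iterates of PE for the $g_i$'s.

Let $U(k)$ be the corresponding Lyapunov function. Then $\frac12\|\xi(k)\|^2\le U(k)$. Applying \eqref{eq:total} to the $g_i$'s at the mean $\bar\xi(k)$ gives $U(k)\le\frac\kappa2\sum_i(\xi_i(k)-\bar\xi(k))^2$. A gossip of $\{i,j\}$ with new value $\xi'$ lowers $U$ by at least
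\[
\tfrac12(\xi'-\xi_i)^2+\tfrac12(\xi'-\xi_j)^2\ge\tfrac14(\xi_i-\xi_j)^2.
\]
By \eqref{eq:gap}, $\E U(k)\le(1-\lambda/\kappa)^kU(0)$, and therefore
\begin{align}
\E\|\xi(k)\|_1\le\sqrt\kappa\,N(1-\lambda/\kappa)^{k/2}\|\xi(0)\|_\infty.\label{eq:l1}
\end{align}

We now return to $V$, assuming $V(0)>0$. Put $\xi_+=\max_i\xi_i(0)$ and $\xi_-=-\min_i\xi_i(0)$. Since $\sum_i[g_i'(\xi_i(0))-g_i'(0)]=0$, both are at least $b=\|\xi(0)\|_\infty/(\kappa N)>0$. All later iterates lie in $[-\xi_-,\xi_+]$, because each new value lies between the two old ones.

The function $\Phi(t)=\int_0^t(\xi^{-1}(s)-x^*)\,ds$ is convex and nonnegative, with $\Phi(0)=0$. From $D_i(x^*,x)=\int_{x^*}^x(t-x^*)\,df_i'(t)$, we get
\[
\Phi(\xi(x))\le D_i(x^*,x)\le\kappa\Phi(\xi(x)).
\]
In particular, $\Phi(\xi_+)$ and $\Phi(-\xi_-)$ are at most $V(0)$. By convexity, $\Phi(t)\le|t|V(0)/b$ on $[-\xi_-,\xi_+]$. Hence $V(k)\le\kappa\|\xi(k)\|_1V(0)/b$, and \eqref{eq:l1} completes the proof.\qed

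\end{document}
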